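\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,geometry,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Tight Complexity Bounds for Dynamic Regularization in Interior Point Methods for Linear and Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\\
Adding a primal regularization $\rho I$ and a dual regularization $\delta I$ to the Newton system of an interior point method bounds the condition number of its normal equations by $1+\|A\|^2/(\rho\delta)$. Existing polynomial complexity results let this bound deteriorate as the tolerance $\eps$ decreases. In this paper, we determine the cost of keeping $\rho\delta=\eta^2$ fixed. We present a method in which the ratio $\rho/\delta$ oscillates with growing amplitude, while $\eta$ depends only on the matrices of the problem. It solves every solvable linear or convex quadratic program in $O(\sqrt n\log^2(1/\eps))$ Newton steps, with condition numbers bounded independently of the tolerance, the right-hand side and the cost. It needs no assumption on rank, interior points or degeneracy, and it admits sparsifying non-diagonal regularization. For small $\eta$, it solves $O((\log\eps/\log\eta)^2)$ proximal sub-problems. We prove that this number is optimal: on linear programs with bounded variables and elastic constraints, no choice of the parameters $\rho_k,\delta_k$ and of the barrier parameters does better, even if it is made with knowledge of the solution. Rules that do not oscillate need a number of sub-problems that grows as a power of $1/\eps$.

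\section{Introduction}

Interior Point Methods (IPMs) for linear and convex quadratic programming spend most of their time solving Newton systems, and these systems deteriorate as the method converges. The usual remedy is to add positive definite matrices to the two diagonal blocks of the system \cite{AG}. If these matrices are $\rho I$ and $\delta I$, and $A$ is the constraint matrix, the normal equations have condition number at most $1+\|A\|^2/(\rho\delta)$. The same product $\rho\delta$ appears in the stability analysis of quasi-definite factorizations \cite{GSS}. The added matrices can be read as proximal terms \cite{Rock}, so they need not change the solution. They do, however, slow the method down.

Pougkakiotis and Gondzio \cite{PG19} ask for a regularization which improves the spectrum, perturbs the method little and preserves sparsity, and whose size is derived from the problem. They propose a dynamic non-diagonal rule with a fixed floor, and support it by eigenvalue bounds and experiments. The available convergence theory leaves a gap here. Friedlander and Orban \cite{FO} prove global convergence of an exactly regularized IPM, assuming bounded Newton directions. The method of \cite{PG21} is polynomial, but it drives $\rho$ and $\delta$ to zero with the barrier parameter, so that the bound on the condition number is lost. Cipolla and Gondzio \cite{CG} keep $\rho$ and $\delta$ fixed. Each proximal sub-problem can then be solved in polynomial time \cite{CGZ}, but the rate of the outer iteration is only asymptotic. One would like to know whether regularization can provide bounded condition numbers and polynomial complexity together, and at what cost.

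In this paper, we answer both questions. A floor on $\rho$, or on $\delta$, rules out a polynomial bound, but a floor on the product $\rho\delta=\eta^2$ does not. Let $\chi$ be the proximity constant of Section \ref{sec:problem}. For a linear program in standard form, it is the largest norm of the pseudo-inverse of a set of independent columns of $A$. Up to logarithms of the size of the data, the results are as follows.
\begin{enumerate}
\item If $\eta\chi$ is below an absolute constant, a predetermined oscillation of $\rho/\delta$ reaches the tolerance $\eps$ after
\[
O\bigg(1+\frac{\log^2(1/\eps)}{\log^2(1/(\eta\chi))}\bigg)
\]
sub-problems. For $\eta$ of order $1/\chi$, this gives an IPM with $O(\sqrt n\log^2(1/\eps))$ Newton steps, whose normal equations all have condition number $O(\|A\|^2\chi^2)$. Non-diagonal matrices of the kind proposed in \cite{PG19} may be added at every Newton step (Theorems \ref{thm:outer} and \ref{thm:ipm}).
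\item The square is necessary. For linear programs with bounds on both the primal and the dual variables, we prove a matching lower bound, valid for all sequences with $\rho_k\delta_k\ge\eta^2$ and all barrier parameters (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}).
\item The oscillation is necessary too, and $1/\chi$ is the largest order of $\eta$ at which the number of sub-problems can be independent of $\chi$ (Corollary \ref{cor:static} and Theorem \ref{thm:eta}).
\end{enumerate}

Ill-conditioning has also been attacked by other means. Monteiro, O'Neal and Tsuchiya \cite{MOT} obtain a uniform bound for linear programming by preconditioning with a maximum weight basis, which has to be found and factorized. The reformulation in \cite{AM} keeps the eigenvalues of the Newton matrix from diverging. Iterative refinement \cite{GS} calls a solver of fixed precision, but the solutions of its sub-problems can grow exponentially \cite{GN}. The closest precedents for our upper bound are the methods of Dadush, Natura and V\'egh \cite{DNV} and of Cole, Hertrich, Tao and V\'egh \cite{CHTV}. They reduce a linear program to sub-problems whose difficulty depends only on $A$, by fixing variables in the manner of Tardos. From this line of work we take the use of proximity theorems \cite{CGST,GSK,HS}, although our method fixes no variables and also covers quadratic objectives. Treating the primal and the dual scale separately recalls double scaling for network flows \cite{AGOT}, and $\sqrt{\rho/\delta}$ corresponds to the primal weight of first-order solvers \cite{PDLP}. We are not aware of an earlier lower bound of the kind in item 2.

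Section \ref{sec:reg} introduces the model and the regularization, and Section \ref{sec:spec} bounds the spectrum of the resulting systems. Section \ref{sec:conv} states the algorithm and proves its complexity. The lower bounds are derived in Section \ref{sec:lower}, and Section \ref{sec:concl} discusses their scope.

\section{Primal-Dual Regularization with a Fixed Product}\label{sec:reg}

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|w\|_R^2=w^TRw$. The vector of ones is $e$, and $a_+=\max\{a,0\}$. The matrices $X,S,Z$ are diagonal, with the vectors $x,s,z$ on their diagonals. Setting the diagonal of $B$ to zero gives $\off(B)$. The indicator function of a set $\mathcal C$ is $\iota_{\mathcal C}$, and $f^*$ is the convex conjugate of $f$. For a non-zero matrix $B$, we define
\[
\chi(B)=\max_{\cJ}\ 1/\sigma_{\min}(B_{\cJ}),
\]
where $\cJ$ ranges over the non-empty sets of linearly independent columns. If $B$ is totally unimodular with $m$ rows, then $\chi(B)\le m$, because $B_\cJ$ contains a non-singular square sub-matrix of order $|\cJ|$ whose inverse has entries in $\{0,\pm1\}$. Arithmetic is exact throughout.

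\subsection{Problem Formulation}\label{sec:problem}

Our main interest is the problem
\begin{equation}\label{P}\tag{P}
\min_x\ c^Tx+\tfrac12x^TQx,\quad\text{s.t. } Ax=b,\ x\ge0,
\end{equation}
with $0\ne A\in\mathbb R^{m\times n}$ and $Q\succeq0$. We treat it as a special case of
\begin{equation}\label{S}\tag{S}
\min_{x\in\cX}\ \max_{y\in\cY}\ c^Tx+\tfrac12x^TQx+y^T(b-Ax),
\end{equation}
where $\cX$ and $\cY$ are products of closed intervals with non-empty interior. Problem \eqref{P} has $\cX=\mathbb R^n_+$ and $\cY=\mathbb R^m$. A half-line for $y_i$ models an inequality, and a bounded interval models an elastic ($\ell_1$-penalized) constraint. Our only assumption is that \eqref{S} has a saddle point $w^*=(x^*,y^*)$.

Let $w=(x,y)$, $\cW=\cX\times\cY$, and
\[
F(w)=Mw+\begin{bmatrix}c\\-b\end{bmatrix},\qquad
M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad T=F+\partial\iota_{\cW}.
\]
The operator $T$ is maximal monotone. We call any $(u,v)\in T(w)$ a \emph{residual} of $w$. This inclusion says that $w$ solves \eqref{S} with $(c,b)$ replaced by $(c-u,b+v)$.

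Given $w_{k-1}$ and $R_k=\diag(\rho_kI_n,\delta_kI_m)\succ0$, the $k$-th proximal sub-problem is
\begin{equation}\label{eq:sub}
0\in T(w)+R_k(w-w_{k-1}).
\end{equation}
We denote its unique solution by $\bar w_k$, and the accepted approximation by $w_k$.

We say that $\chi>0$ is a \emph{proximity constant} if, whenever $(u,v)\in T(x,y)$ and $(u',v')\in T(x',y')$, there is a point $(\hat x,\hat y)$ such that
\begin{equation}\label{eq:prox}
(u,v')\in T(\hat x,\hat y),\qquad \|\hat x-x\|\le\chi\|v-v'\|,\qquad \|\hat y-y'\|\le\chi\|u-u'\|.
\end{equation}
The next lemma provides such a constant, independent of $b$, $c$ and the bounds. It is a form of the classical proximity theorems \cite{CGST,GSK,HS}, which we prove in the norm that we need.

\begin{lemma}\label{lem:prox}
Let $\hat A=A$ if $Q$ is diagonal. Otherwise, write $Q=C^TC$ and let $\hat A=\left[\begin{smallmatrix}A&0\\C&-I\end{smallmatrix}\right]$. Then $\max\{\chi([\hat A\ \,I]),\chi([\hat A^T\ I])\}$ is a proximity constant. If $\cY=\mathbb R^m$, so is $\chi(\hat A)$.
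\end{lemma}

\begin{proof}
If $Q$ is not diagonal, introduce free variables $x''$ and constraints $Cx-x''=0$, and replace $x^TQx$ by $\|x''\|^2$. The new problem has a diagonal Hessian and constraint matrix $\hat A$. Its residuals that vanish in the new components correspond exactly to the residuals of \eqref{S}. Hence we may assume that $Q$ is diagonal.

The function $f(x)=c^Tx+\frac12x^TQx+\iota_\cX(x)$ is then separable. The primal and dual problems associated with a residual $(u,v)$ are
\[
\min_x\ f(x)-u^Tx+\iota_\cY^*(b+v-Ax),\qquad
\min_y\ f^*(A^Ty+u)-(b+v)^Ty+\iota_\cY(y).
\]
They are convex and piecewise linear-quadratic. If both are feasible, then both have solutions and there is no duality gap \cite[Theorem 11.42]{RW}, so that $T^{-1}(u,v)$ is the product of their solution sets. Feasibility of the first depends only on $v$, and feasibility of the second only on $u$. Thus there is a point $(\tilde x,\tilde y)\in T^{-1}(u,v')$, and we may look for $\hat x$ and $\hat y$ separately.

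If $h$ is separable and convex, and $d$ lies componentwise between $0$ and $\tilde a-a$, then
\begin{equation}\label{eq:exch}
h(a+d)+h(\tilde a-d)\le h(a)+h(\tilde a).
\end{equation}
Suppose that $a$ and $\tilde a$ minimize $h$ subject to $Ba=\beta$ and $Ba=\tilde\beta$, respectively. Consider the solutions of $Bd=\tilde\beta-\beta$ whose non-zero components have the same signs as those of $\tilde a-a$. They form a pointed polyhedron containing $\tilde a-a$. Hence $\tilde a-a$ is the sum of a convex combination $d$ of vertices and a recession direction. This $d$ lies between $0$ and $\tilde a-a$. Vertices are supported on independent columns, so $\|d\|\le\chi(B)\|\tilde\beta-\beta\|$. Since $B(\tilde a-d)=\beta$, we have $h(\tilde a-d)\ge h(a)$, and \eqref{eq:exch} shows that $a+d$ is a minimizer for $\tilde\beta$.

After adding slack variables, this argument applies to the primal problem with $B=[A\ \,I]$ and to the dual problem with $B=[A^T\ I]$. This proves the first claim.

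If $\cY=\mathbb R^m$, we can take $B=A$ for the primal problem. For the dual problem, let $a=A^Ty'+u'$ and $\tilde a=A^T\tilde y+u$. Let $p$ be the shortest vector for which $d=A^Tp+u-u'$ lies between $0$ and $\tilde a-a$; note that $\tilde y-y'$ has this property. We have $a+d=A^T(y'+p)+u$ and $\tilde a-d=A^T(\tilde y-p)+u'$. By \eqref{eq:exch} with $h=f^*$, and by the optimality of $y'$ for $(u',v')$, the point $\hat y=y'+p$ is optimal for $(u,v')$. The optimality conditions for $p$ and Carath\'eodory's theorem give $p=A\pi$, where $\pi$ is supported on independent columns and $-\pi$ is normal at $d$ to the box between $0$ and $\tilde a-a$. This box contains $0$, so $\pi^Td\le0$. Therefore
\[
\|p\|^2=\pi^T(d-u+u')\le\|\pi\|\|u-u'\|\le\chi(A)\|p\|\|u-u'\|.\qedhere
\]
\end{proof}

\subsection{The Newton System}

Write $\cW=\{w:Gw\ge g\}$, where $G$ has one signed unit row for each of the $\nu\ge1$ finite bounds. For \eqref{P}, $\nu=n$. Let $s=Gw-g>0$ be the slacks and $z>0$ their multipliers. The infeasibilities of the problem and of the $k$-th sub-problem are
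\[
r(w,z)=F(w)-G^Tz,\qquad r_k(w,z)=r(w,z)+R_k(w-w_{k-1}).
\]
A Newton step aims at a barrier parameter $\mu^+$ and at a value $t^+$ of $r_k$. It solves
\begin{equation}\label{eq:newton}
\begin{bmatrix}M+R_k+V&-G^T\\ZG&S\end{bmatrix}
\begin{bmatrix}\Delta w\\\Delta z\end{bmatrix}
=\begin{bmatrix}t^+-r_k(w,z)+\xi\\\mu^+e-Zs\end{bmatrix}.
\end{equation}
Here $V=\diag(V_p,V_d)\succeq0$ is an additional non-diagonal regularization, which may change at every Newton step, and $\xi$ is the error of the linear solver.

Let $R_p=\rho_kI+V_p$, $R_d=\delta_kI+V_d$ and $G^TS^{-1}ZG=\diag(\Theta^{-1},\Psi)$. The last matrix is diagonal, and we read $\Theta_{jj}=\infty$ if $x_j$ is free. For \eqref{P}, $\Theta=XZ^{-1}$ and $\Psi=0$. Eliminating $\Delta z$, and then $\Delta x$, gives the augmented matrix and the normal matrix:
\begin{equation}\label{eq:mats}
K=\begin{bmatrix}-(Q+\Theta^{-1}+R_p)&A^T\\A&\Psi+R_d\end{bmatrix},\qquad
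H=A(Q+\Theta^{-1}+R_p)^{-1}A^T+\Psi+R_d.
\end{equation}

\subsection{The Regularization Matrices}

\paragraph*{Motivation}
Neither parameter can have a floor of its own. Consider $\min\eps(x_1-x_2)$ subject to $x_1+x_2=2$, $x\ge0$, started at $x=(1,1)$, $y=0$. Exact proximal steps give $y=0$ and $x=(1-a,1+a)$, with $a=\eps\sum_k1/\rho_k$, as long as $a<1$. Meanwhile, the residual has norm $\sqrt2\eps$. If $\rho_k\ge\eta$, this lasts for $\Omega(\eta/\eps)$ steps.

Similarly, consider $\min x_1+x_2$ subject to $x_1-x_2=2\eps$, $x\ge0$, started at zero. The iterates are $x=0$ and $y=2\eps\sum_k1/\delta_k$, as long as $y\le1$. If $\delta_k\ge\eta$, the infeasibility remains $2\eps$ for $\Omega(\eta/\eps)$ steps. So each parameter has to become small at some time, but these times need not coincide.

\subsubsection{The Uniform Part}

Fix a proximity constant $\chi$, and choose
\begin{equation}\label{eq:eta}
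0<\eta\le 2^{-15}/\chi,\qquad \lambda=(\eta\chi)^{1/5}\le1/8.
\end{equation}
We group the sub-problems into \emph{sweeps}. Let $k_j=j(j+1)/2$. Sweep $0$ consists of $k=0$, and sweep $j\ge1$ consists of the $j$ indices $k_{j-1}<k\le k_j$. Each $k$ has an integer \emph{level} $i_k$. We set $i_0=0$ and, for $k$ in sweep $j\ge1$, $i_k=i_{k-1}+(-1)^{j+1}$. The levels are thus
\[
0\ \mid\ 1\ \mid\ 0,-1\ \mid\ 0,1,2\ \mid\ 1,0,-1,-2\ \mid\ \cdots.
\]
Every sweep $j\ge2$ visits level $0$. We take
\begin{equation}\label{eq:schedule}
\rho_k=\eta\lambda^{-6i_k},\qquad \delta_k=\eta\lambda^{6i_k},\qquad\text{so that }\ \rho_k\delta_k=\eta^2.
\end{equation}

\subsubsection{The Non-Diagonal Part}

We call $V$ \emph{admissible} if
\begin{equation}\label{eq:adm}
V_p\succeq0,\qquad V_p^2\preceq\tfrac1{16}\rho_k(\rho_kI+\Theta^{-1}),\qquad 0\preceq V_d\preceq\tfrac14\delta_kI.
\end{equation}
No relation is required between the matrices used at different Newton steps. Clearly, $V=0$ is admissible. So is the sparsifying construction of \cite{PG19}, once its threshold is tied to $\rho_k$ and $\delta_k$ as follows.

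Choose $\vartheta>0$ with $\vartheta\|A\|^2\le\delta_k/8$ and $\vartheta\|Q\|^2\le\rho_k/64$. Let $\cN$ be any set of indices with $\Theta_{jj}\le\vartheta$, and let $\cB$ be its complement. Put $V_p=\diag(V_{p\cN},V_{p\cB})$, where
\[
V_{p\cN}=\|Q\|I-\off(Q_\cN).
\]
The matrix $\bar Q=Q_\cN+\Theta_\cN^{-1}+\rho_kI+V_{p\cN}$ is diagonal, and $\|\bar Q^{-1}\|\le\vartheta$. Put
\[
V_{p\cB}=\vartheta\|Q\|^2I+\off(Q_{\cB\cN}\bar Q^{-1}Q_{\cB\cN}^T),\qquad
V_d=\vartheta\|A\|^2I-\off(A_\cN\bar Q^{-1}A_\cN^T).
\]
Since $\|\off(B)\|\le\|B\|$ for $B\succeq0$, these three matrices are positive semi-definite. Moreover, $V_d\preceq\delta_kI/4$, $V_{p\cB}\preceq\rho_kI/32$ and $V_{p\cN}^2\preceq4\|Q\|^2I\preceq\rho_k\Theta_\cN^{-1}/16$, which gives \eqref{eq:adm}. For linear programming, $V_p=0$, and the columns in $\cN$ contribute only to the diagonal of $H$.

\section{Spectral Analysis}\label{sec:spec}

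The conditioning of \eqref{eq:mats} is controlled by $\eta$, whatever the level. Let $\Lambda_p=Q+\Theta^{-1}+\rho_kI$, $\Lambda_d=\Psi+\delta_kI$, and
\[
\kappa=\tfrac54+\|A\|^2/\eta^2 .
\]

\begin{theorem}\label{thm:spec}
Let $(s,z)>0$, $\rho_k\delta_k=\eta^2$, and let $V$ be admissible. The eigenvalues of $\Lambda_d^{-1/2}H\Lambda_d^{-1/2}$ lie in $[1,\kappa]$. In particular, for \eqref{P}, the condition number of $H$ itself is at most $\kappa$. If $Q$ is diagonal and $V_p=0$, the eigenvalues of $K$, scaled on both sides by the diagonal matrix $\diag(\Lambda_p,\Lambda_d)^{-1/2}$, have moduli in $[1,\frac54+\|A\|/\eta]$.
\end{theorem}

\begin{proof}
We have
\[
0\preceq A(Q+\Theta^{-1}+R_p)^{-1}A^T\preceq\frac{\|A\|^2}{\rho_k}I\preceq\frac{\|A\|^2}{\eta^2}\Lambda_d,\qquad
\Lambda_d\preceq\Psi+R_d\preceq\tfrac54\Lambda_d,
\]
which gives the first claim. The scaled matrix $K$ has the form $\left[\begin{smallmatrix}-I&B^T\\B&B'\end{smallmatrix}\right]$, with $\|B\|\le\|A\|/\eta$ and $I\preceq B'\preceq\frac54I$. This bounds its norm. Changing the sign of its first block row produces a matrix with symmetric part $\succeq I$, so all its singular values are at least $1$.
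\end{proof}

If $Q$ is not diagonal, working with $H$ requires solves with $Q+\Theta^{-1}+R_p$, about which the theorem says nothing. These are avoided by applying the method to the separable reformulation in the proof of Lemma \ref{lem:prox}. That replaces $A$ by $\hat A$ in the bounds and leaves $\nu$ unchanged.

\section{Convergence Analysis}\label{sec:conv}

Let $w_{-1}$ be the starting point, and let $D>0$ satisfy $D\ge\|w_{-1}-w^*\|$. Given a tolerance $\eps>0$, we define
\[
E_j=2D\lambda^{j-2},\qquad L=\log\Big(2+\frac{6\eta D(1+D)}{\eps}\Big),\qquad J=2+\Big\lceil\frac{L}{\log(1/\lambda)}\Big\rceil .
\]
Then $3\eta E_J\le\eps$ and $\eta E_J^2\le\eps$. We require that each sub-problem $k$ of sweep $j$ is solved to the accuracy
\begin{equation}\label{eq:acc}
\|w_k-\bar w_k\|_{R_k}\le\sqrt\eta\,\lambda^6E_j .
\end{equation}

\subsection{The Proximal Iteration}

The metric $R_k$ changes by a large factor at every step, so the usual argument, based on a decreasing distance to $w^*$, is not available. We bound the primal and the dual movement separately. The point $\bar w_k$ has the residual
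\[
(u_k,v_k)=\big(\rho_k(x_{k-1}-\bar x_k),\ \delta_k(y_{k-1}-\bar y_k)\big).
\]

\begin{lemma}\label{lem:compare}
If $(u,v)\in T(x,y)$, then
\begin{align*}
\|\bar x_k-x_{k-1}\|&\le\|x_{k-1}-x\|+\|u\|/\rho_k+\chi\|v-v_k\|,\\
\|\bar y_k-y_{k-1}\|&\le\|y_{k-1}-y\|+\|v\|/\delta_k+\chi\|u-u_k\|.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:prox}, some point $(\hat x,\hat y)$ has the residual $(u,v_k)$ and satisfies $\|\hat x-x\|\le\chi\|v-v_k\|$. Monotonicity of $T$ gives $(u_k-u)^T(\bar x_k-\hat x)\ge0$. With $d=x_{k-1}-\bar x_k$, $p=u/\rho_k$ and $p'=x_{k-1}-\hat x$, this reads $(d-p)^T(p'-d)\ge0$, that is, $\|d-\frac12(p+p')\|\le\frac12\|p-p'\|$. Hence $\|d\|\le\|p\|+\|p'\|$, and the first inequality follows. The second is obtained in the same way from a point with the residual $(u_k,v)$.
\end{proof}

We measure primal vectors by $|x|_k=\lambda^{-3i_k}\|x\|$ and dual vectors by $|y|_k=\lambda^{3i_k}\|y\|$, so that $\|w\|_{R_k}^2=\eta(|x|_k^2+|y|_k^2)$. Let
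\[
\alpha_k=|\bar x_k-x_{k-1}|_k,\qquad \beta_k=|\bar y_k-y_{k-1}|_k .
\]
Then $\|u_k\|=\eta\lambda^{-3i_k}\alpha_k$ and $\|v_k\|=\eta\lambda^{3i_k}\beta_k$.

The next lemma shows that each sweep makes progress at all of its levels. While $\rho_k$ increases, comparison with the preceding step shows that the primal movement is small. Comparison with the last visit to the same level shows that the dual movement is not much larger than it was then. In the following sweep, the roles are exchanged.

\begin{lemma}\label{lem:sweep}
Assume \eqref{eq:eta}, \eqref{eq:schedule} and \eqref{eq:acc}, and let $k$ belong to sweep $j$. If $j$ is odd, then
\begin{enumerate}
\item[(a)] $\alpha_k\le\lambda E_j$ and $\beta_k\le2E_j$;
\item[(b)] if $k=k_j$, then also $\beta_k\le\lambda^2E_j$ and $|y_k-y^*|_k\le\lambda^2E_j$.
\end{enumerate}
If $j$ is even, the same holds with $(\alpha,x)$ and $(\beta,y)$ exchanged.
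\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ we have $R_0=\eta I$, and monotonicity gives $\|\bar w_0-w^*\|^2+\|\bar w_0-w_{-1}\|^2\le D^2$. Hence $\alpha_0,\beta_0\le D$ and $\|w_0-w^*\|\le2D=\lambda^2E_0$, which proves the claims.

Let $k$ belong to sweep $j\ge1$, and write $E=E_j$. We use the notation of an ascending sweep, $i_k=i_{k-1}+1$. Since Lemma \ref{lem:compare} is symmetric, exchanging primal and dual quantities gives the descending case.

\emph{The primal movement.} Apply the first inequality of Lemma \ref{lem:compare} to $\bar w_{k-1}$. As $\eta\chi=\lambda^5$, we get
\[
\alpha_k\le\lambda^{-3}|x_{k-1}-\bar x_{k-1}|_{k-1}+\lambda^3\alpha_{k-1}+\lambda^2\beta_{k-1}+\lambda^5\beta_k .
\]
Either $k-1$ belongs to sweep $j$, or $k-1=k_{j-1}$. In both cases, the induction hypothesis and \eqref{eq:acc} give $\alpha_{k-1}\le\lambda E$, $\beta_{k-1}\le2E$ and $|x_{k-1}-\bar x_{k-1}|_{k-1}\le\lambda^5E$. Thus
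\begin{equation}\label{eq:alpha}
\alpha_k\le4\lambda^2E+\lambda^5\beta_k .
\end{equation}

\emph{Earlier steps.} Suppose that $j\ge2$. By (a) for sweep $j-1$, by (a) and (b) for the step $k_{j-2}$, and by \eqref{eq:acc},
\begin{equation}\label{eq:earlier}
\beta_l\le E,\qquad\alpha_l\le2E/\lambda,\qquad|y_l-\bar y_l|_l\le\lambda^4E\qquad(k_{j-2}\le l\le k_{j-1}).
\end{equation}
Together with (a) for sweep $j$, this gives $|y_l-y_{l-1}|_l\le2.01E$ for $k_{j-2}<l<k$. Equivalently,
\begin{equation}\label{eq:moves}
|y_l-y_{l-1}|_k\le2.01\,\lambda^{3(i_k-i_l)}E\qquad(k_{j-2}<l<k).
\end{equation}
Each level occurs at most twice in this range of $l$.

\emph{The dual movement for $k<k_j$.} Here $j\ge2$. The index $k'=2k_{j-1}-k$ satisfies $k_{j-2}\le k'<k_{j-1}$ and $i_{k'}=i_k$. All steps strictly between $k'$ and $k$ have lower levels. Summing \eqref{eq:moves} over them gives
\[
|y_{k-1}-\bar y_{k'}|_k\le\Big(\frac{4.02\lambda^3}{1-\lambda^3}+\lambda^4\Big)E\le5\lambda^3E.
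\]
The second inequality of Lemma \ref{lem:compare}, applied to $\bar w_{k'}$, and \eqref{eq:earlier} now give
\[
\beta_k\le|y_{k-1}-\bar y_{k'}|_k+\beta_{k'}+\lambda^5(\alpha_{k'}+\alpha_k)\le1.1E+\lambda^5\alpha_k .
\]
Combining this with \eqref{eq:alpha}, we obtain $\beta_k\le2E$ and $\alpha_k\le5\lambda^2E\le\lambda E$.

\emph{The dual movement for $k=k_j$.} If $j\ge2$, the step $k_{j-2}$ has level $i_k-1$, so (b) gives $|y_{k_{j-2}}-y^*|_k\le\lambda^3E$. All steps in \eqref{eq:moves} have levels below $i_k$, and only one has level $i_k-1$. Therefore
\[
|y_{k-1}-y^*|_k\le\Big(\lambda^3+2.01\lambda^3+\frac{4.02\lambda^6}{1-\lambda^3}\Big)E\le3.1\lambda^3E .
\]
For $j=1$, the same bound follows from $\|y_0-y^*\|\le2D=\lambda E$. Lemma \ref{lem:compare}, applied to $w^*$ with residual zero, gives $\beta_k\le3.1\lambda^3E+\lambda^5\alpha_k$. As before, (a) follows from \eqref{eq:alpha}. Then $\beta_k\le3.2\lambda^3E$, and
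\[
|y_k-y^*|_k\le|y_{k-1}-y^*|_k+\beta_k+\lambda^6E\le6.4\lambda^3E\le\lambda^2E,
\]
which proves (b).
\end{proof}

\begin{theorem}\label{thm:outer}
Assume \eqref{eq:eta}, \eqref{eq:schedule} and \eqref{eq:acc}. For every $k$ in sweep $j$,
\begin{equation}\label{eq:step}
\|\bar w_k-w_{k-1}\|_{R_k}\le2.01\sqrt\eta\,E_j .
\end{equation}
At the step of level $0$ in sweep $J$, the point $\bar w_k$ has a residual of norm at most $\eps$. The number of sub-problems solved by then is at most
\[
1+\frac{J(J+1)}2=O\bigg(1+\frac{L^2}{\log^2(1/(\eta\chi))}\bigg).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sweep}, $\alpha_k^2+\beta_k^2\le(4+\lambda^2)E_j^2$, which gives \eqref{eq:step}. At level $0$ we have $R_k=\eta I$, so in sweep $J$ the residual $(u_k,v_k)$ has norm at most $2.01\eta E_J\le\eps$.
\end{proof}

\subsection{The Algorithmic Framework}

It remains to achieve \eqref{eq:acc} by Newton steps. We adapt the short-step analysis of \cite{KMY}. Within sub-problem $k$, we call $(w,z)$ \emph{$(\mu,t)$-centred} if
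\[
(s,z)>0,\qquad\|Zs-\mu e\|\le\mu/8,\qquad\|r_k(w,z)-t\|_{R_k^{-1}}\le\sqrt\mu/8 .
\]
A \emph{step to $(\mu^+,t^+)$} solves \eqref{eq:newton} with any admissible $V$ and any error satisfying $\|\xi\|_{R_k^{-1}}\le\sqrt\mu/100$. It then adds the full direction to $(w,z)$, and replaces $(\mu,t)$ by $(\mu^+,t^+)$. Algorithm \ref{alg} uses the parameters
\[
\theta=\frac1{8\sqrt\nu},\qquad\mu_j=\frac{\eta\lambda^{12}E_j^2}{2\nu}.
\]

\begin{algorithm}[ht]
\caption{IPM with a fixed regularization product}\label{alg}
\textbf{Input:} $\chi$, $\eta$, $D$, $\eps$, and a point $w_{-1}$ in the interior of $\cW$.\\
\textbf{Initial point:} $w=w_{-1}$, $\mu=\mu_0$, $z=z_{-1}=\mu_0S^{-1}e$.\\
\textbf{For} $k=0,1,2,\dots$, with $j$ denoting the sweep of $k$:
\begin{enumerate}
\item Define $R_k$ by \eqref{eq:schedule}, and set $t=r(w,z)$.
\item While $\nu\mu<\|t\|^2_{R_k^{-1}}$, step to $((1+\theta)\mu,t)$.
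\item Keeping $\mu$ fixed, move $t$ to $0$ in $\lceil1/\theta\rceil$ equal steps.
\item While $\mu>\mu_j$, step to $(\max\{(1-\theta)\mu,\mu_j\},0)$.
\item Set $(w_k,z_k)=(w,z)$. If $j=J$ and $i_k=0$, return this point.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:newton}
Let $(w,z)$ be $(\mu,t)$-centred, $|\mu^+-\mu|\le\theta\mu$ and $\|t^+-t\|_{R_k^{-1}}\le\sqrt\mu/8$. Then a step to $(\mu^+,t^+)$ produces a $(\mu^+,t^+)$-centred point. Moreover, every $(\mu,0)$-centred point satisfies $\|w-\bar w_k\|_{R_k}\le\frac98\sqrt{\nu\mu}$.
\end{lemma}

\begin{proof}
Write $R=R_k$ and $\Delta s=G\Delta w$. Let $p$ be the first block of the right-hand side of \eqref{eq:newton}, so that $\|p\|_{R^{-1}}\le0.26\sqrt\mu$. The first block equation gives
\[
2\Delta s^T\Delta z=2\Delta w^T(M+R+V)\Delta w-2\Delta w^Tp\ge\|\Delta w\|_R^2-\|p\|_{R^{-1}}^2 .
\]
Put $d_s=(S^{-1}Z)^{1/2}\Delta s$ and $d_z=(SZ^{-1})^{1/2}\Delta z$. Since $s_iz_i\ge7\mu/8$ and $\|\mu^+e-Zs\|\le\mu/4$, the second block equation gives $\|d_s+d_z\|^2\le\mu/14$. Hence
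\begin{equation}\label{eq:energy}
\|d_s\|^2+\|d_z\|^2+\|\Delta w\|_R^2\le\mu/14+0.26^2\mu\le\mu/7 .
\end{equation}
It follows that $(\Delta s_i/s_i)^2$ and $(\Delta z_i/z_i)^2$ are at most $8/49$, so positivity is preserved. The new complementarity error is the componentwise product of $d_s$ and $d_z$. Its norm is at most $\mu/14\le\mu^+/8$, because $\mu^+\ge7\mu/8$.

The new value of $r_k$ is $t^++\xi-V\Delta w$. By \eqref{eq:adm},
\[
\|V\Delta w\|_{R^{-1}}^2\le\tfrac1{16}\big(\|\Delta w\|_R^2+\Delta x^T\Theta^{-1}\Delta x\big)\le\tfrac1{16}\big(\|\Delta w\|_R^2+\|d_s\|^2\big)\le\mu/112 .
\]
Thus $\|\xi-V\Delta w\|_{R^{-1}}\le0.105\sqrt\mu\le\sqrt{\mu^+}/8$, which proves the first claim.

For the second, let $\bar s,\bar z\ge0$ be the slacks and multipliers of $\bar w_k$, so that $r_k(\bar w_k,\bar z)=0$ and $\bar s^T\bar z=0$. With $a=\|w-\bar w_k\|_R$, we have
\[
a^2\le(w-\bar w_k)^Tr_k(w,z)+(s-\bar s)^T(z-\bar z)\le\tfrac18a\sqrt\mu+s^Tz\le\tfrac18a\sqrt{\nu\mu}+\tfrac98\nu\mu .
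\]
This implies $a\le\frac98\sqrt{\nu\mu}$.
\end{proof}

\begin{theorem}\label{thm:ipm}
Let $\chi$ be a proximity constant and $0<\eta\le2^{-15}/\chi$. Put $\omega=\log(1/(\eta\chi))$ and $L_0=\log\big(2+\|r(w_{-1},z_{-1})\|/(\eta D)\big)$. For any admissible choices of $V$, Algorithm \ref{alg} returns a point with $(s,z)>0$, $\|r(w,z)\|\le\eps$ and $s^Tz\le\eps$, after
\[
O\Big(\sqrt\nu\,\Big(L_0+\omega+\frac{L^2}{\omega}\Big)\Big)
\]
Newton steps. The implied constant is absolute, and every Newton system satisfies the bounds of Theorem \ref{thm:spec}.
\end{theorem}

\begin{proof}
In line 1 we have $w=w_{k-1}$, so $r_k(w,z)=t$ and the point is $(\mu,t)$-centred. All steps satisfy the hypotheses of Lemma \ref{lem:newton}; in line 3, this is because $\theta\sqrt{\nu\mu}=\sqrt\mu/8$. Hence $(w_k,z_k)$ is $(\mu_j,0)$-centred, and the same lemma gives \eqref{eq:acc}. By \eqref{eq:step},
\begin{equation}\label{eq:resbound}
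\|r(w_k,z_k)\|_{R_k^{-1}}\le\sqrt{\mu_j}/8+\|w_k-w_{k-1}\|_{R_k}\le3\sqrt\eta\,E_j .
\end{equation}
At termination, this gives $\|r\|\le3\eta E_J\le\eps$. Also, $s^Tz\le\frac98\nu\mu_J\le\eta E_J^2\le\eps$.

Passing from $R_k$ to $R_{k+1}$ increases the norm in \eqref{eq:resbound} by a factor of at most $\lambda^{-3}$. So each sub-problem after the first begins with $\|t\|_{R_k^{-1}}^2\le18\lambda^{-18}\nu\mu$. Its final barrier parameter is at least $\lambda^2$ times its initial one. Lines 2--4 therefore take $O(\sqrt\nu\,\omega)$ steps. Since $\nu\mu_0=2\eta\lambda^8D^2$, the first sub-problem takes $O(\sqrt\nu(L_0+\omega))$ steps. Theorem \ref{thm:outer} bounds the number of sub-problems by $O(1+L^2/\omega^2)$.
\end{proof}

Consider a linear program \eqref{P}, and take $\eta=2^{-15}/\chi(A)$. The algorithm then needs $O(\sqrt n(L_0+L^2))$ Newton steps, and every normal matrix has condition number at most $\frac54+2^{30}\|A\|^2\chi(A)^2$, for all $b$, $c$ and $\eps$. At the other extreme, taking $\eta\chi$ proportional to $\eps$ recovers the classical order $\sqrt n\log(1/\eps)$.

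\paragraph*{Starting point and parameters}
For \eqref{P}, take any $D>0$ with $D\ge2\|w^*\|$, and let $x_{-1}=De/(2\sqrt n)$ and $y_{-1}=0$. Then $\|r(w_{-1},z_{-1})\|\le\|b\|+\|c\|+(\|A\|+\|Q\|+\eta)D$. Only upper estimates of $\chi$ and $D$ are needed. Inequality \eqref{eq:resbound} can be tested during the run, and a violation shows that one of the estimates is too small.

\paragraph*{Iterative solvers}
Suppose that the normal equations of \eqref{P} are solved inexactly, and that $\Delta x$ and $\Delta z$ are recovered by substitution. The residual of the normal equations is then the only non-zero block of $\xi$. By \eqref{eq:energy}, applied to the exact direction, their right-hand side has norm at most $\kappa\sqrt{\delta_k\mu/7}$. A relative residual of $1/(40\kappa)$ is therefore sufficient. The conjugate gradient method attains it in $O(\sqrt\kappa\log\kappa)$ iterations without preconditioning, however small $\mu$ is.

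\paragraph*{Objective value}
For \eqref{P}, convexity bounds the error in the objective by $x^Tz+\|r\|(\|w-w^*\|+\|y^*\|)$. In sweep $j$ we have $|i_k|\le(j+1)/2$, so \eqref{eq:acc} and \eqref{eq:step} give $\|w_k-w_{k-1}\|\le6D\lambda^{-(j+7)/2}$. At termination, $\|r\|\|w-w^*\|=O(J^2\eta D^2\lambda^{(J-11)/2})$. Hence the bound on the objective error also decreases geometrically with the number of sweeps.

\section{Lower Bounds}\label{sec:lower}

The schedule \eqref{eq:schedule} ignores the iterates, and one might expect an adaptive rule to remove one of the two logarithms. We now show that no rule can. A \emph{run of length $N$} starts at a given point $w_0$ and, for $k=1,\dots,N$, defines $w_k$ by
\begin{equation}\label{eq:run}
0\in F(w_k)+R_k(w_k-w_{k-1})+\partial\phi_k(w_k),\qquad\rho_k\delta_k\ge\eta^2 .
\end{equation}
Here $\phi_k$ is either $\iota_\cW$ or any positive multiple of the logarithmic barrier of $\cW$. The parameters are otherwise arbitrary. In particular, they may depend on the data and on the solution. We measure accuracy by
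\[
\res(w)=\|w-\Pi_\cW(w-F(w))\|,
\]
where $\Pi_\cW$ is the projection onto $\cW$. This quantity is at most the norm of any residual of $w$. It is also at most $\|r(w,z)\|+\sqrt{s^Tz}$ for any $z\ge0$, so the bounds apply to the usual termination criteria.

The construction has two parts. The first forces the ratio $\rho_k/\delta_k$ to cross each of many thresholds many times. On its own, it would allow all thresholds to be crossed in a single jump. The second part makes such jumps as expensive as crossing the thresholds one by one.

\subsection{Forcing the Ratio to Oscillate}

Let $0<\gamma\le1/3$ and $\ell\ge2$. The \emph{chain} has variables $q_i\in[-\gamma^i,\gamma^i]$, for $i=1,\dots,\ell$. Those with odd $i$ are primal, and those with even $i$ are dual. Its operator is
\[
F_i(q)=q_{i+1}-q_{i-1}+\gamma^{i-1}-2\gamma^{i+1},\qquad\text{where } q_0=1,\ q_{\ell+1}=0 .
\]
This is an instance of \eqref{S} with $Q=0$, in which $A$ is the incidence matrix of a path. On $\cW$, we have
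\begin{equation}\label{eq:force}
\gamma^{i+1}\le-F_i(q)+(\gamma^{i-1}-q_{i-1})\le3\gamma^{i+1},
\end{equation}
so $q_i=\gamma^i$ is a solution. As in the chain examples for first-order methods \cite{Nes}, a variable can advance only after its predecessor has done so.

For an integer $p\ge0$, let $\mathcal C_p$ be the chain with its primal variables, their bounds and the vector $b$ multiplied by $\gamma^p$. This leaves $A$ and $c$ unchanged.

\begin{lemma}\label{lem:chain}
Suppose that a run on $\mathcal C_p$, started at zero, ends with $\res(w_N)\le\gamma^{p+\ell+2}$. Then there are indices $1\le l_1\le\dots\le l_\ell\le N$ such that
\[
\rho_{l_i}\le6N\gamma^{1-p}\quad\text{for odd } i,\qquad\delta_{l_i}\le6N\gamma^{1+p}\quad\text{for even } i .
\]
\end{lemma}

\begin{proof}
Let $q^k$ be the $k$-th iterate in the unscaled variables. We first show, by induction on $i$, that $\gamma^i-q_i^N\le\gamma^{\ell+2}$. This is trivial for $i=0$. If it holds for $i-1$, then \eqref{eq:force} gives $-F_i(q^N)\ge\gamma^{i+1}-\gamma^{\ell+2}>\gamma^{\ell+2}$. The $i$-th component of the vector defining $\res(w_N)$ then has modulus at least $\gamma^p\min\{\gamma^i-q_i^N,-F_i(q^N)\}$, and the claim for $i$ follows.

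In particular, there is a first index $\tau_i\in\{1,\dots,N\}$ with $q_i^{\tau_i}>\gamma^i/2$. Put $\tau_0=1$. In the unscaled variables, \eqref{eq:run} reads
\[
F_i(q^k)+a_{k,i}(q_i^k-q_i^{k-1})+\psi_{k,i}=0,
\]
where $a_{k,i}=\rho_k\gamma^p$ for odd $i$, and $a_{k,i}=\delta_k\gamma^{-p}$ for even $i$. The term $\psi_{k,i}$ comes from $\partial\phi_k$. As the intervals are symmetric about zero, it is non-negative whenever $q_i^k>0$. Therefore
\[
(q_i^k)_+\le(q_i^{k-1})_++(-F_i(q^k))_+/a_{k,i}.
\]
By \eqref{eq:force}, we always have $-F_i\le3\gamma^{i+1}$. For $1\le k<\tau_{i-1}$, we even have $-F_i(q^k)\le3\gamma^{i+1}-\gamma^{i-1}/2\le0$. Hence $\tau_i\ge\tau_{i-1}$, and
\[
\frac{\gamma^i}2<3\gamma^{i+1}\sum_{k=\tau_{i-1}}^{\tau_i}\frac1{a_{k,i}} .
\]
The sum has at most $N$ terms, so $a_{l_i,i}\le6N\gamma$ for some $l_i\in[\tau_{i-1},\tau_i]$.
\end{proof}

\begin{corollary}\label{cor:static}
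Let $\eps=\gamma^{\ell+2}$. If the sequence $\rho_k-\delta_k$ changes sign at most $\ell-2$ times, a run on $\mathcal C_0$, started at zero, needs $N\ge\frac\eta6\eps^{-1/(\ell+2)}$ steps to achieve $\res(w_N)\le\eps$.
\end{corollary}

\begin{proof}
Otherwise $6N\gamma<\eta$. Lemma \ref{lem:chain} and $\rho_k\delta_k\ge\eta^2$ then give $\rho_{l_i}<\eta<\delta_{l_i}$ for odd $i$, and the reverse inequalities for even $i$. This makes $\ell-1$ sign changes.
\end{proof}

Thus constant parameters, equal parameters, and any monotone ratio need exponentially many steps in $\log(1/\eps)$, on a fixed totally unimodular matrix.

\subsection{The Cost of Oscillating}

For $\sigma>0$, let $\mathcal O_\sigma$ be the instance of \eqref{S} with $\cX=\cY=\mathbb R$, $A=\sigma$, $b=-\sigma$ and $c=Q=0$. Its solution is $w^*=(-1,0)$, and $\res(w)=\sigma\|w-w^*\|$. On this instance, \eqref{eq:run} gives
\begin{equation}\label{eq:osc}
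w_k-w^*=\frac{B_k(\sigma)(w_{k-1}-w^*)}{1+\sigma^2/(\rho_k\delta_k)},\qquad
B_k(\sigma)=\begin{bmatrix}1&\sigma/\rho_k\\-\sigma/\delta_k&1\end{bmatrix}.
\end{equation}
A small $\delta_k$ turns a primal error into a large dual error, and a small $\rho_k$ does the opposite. Without cancellation, this growth would be described by
\begin{equation}\label{eq:PU}
P_0=1,\quad U_0=0,\qquad P_k=P_{k-1}+\frac{U_{k-1}}{\rho_k},\qquad U_k=U_{k-1}+\frac{P_{k-1}}{\delta_k}.
\end{equation}
A rule can arrange cancellation for a few values of $\sigma$. The next lemma shows that it cannot do so for all of them.

\begin{lemma}\label{lem:osc}
Let $\eta\le1$ and $1\le N\le\bar N$, and put $\sigma_h=1+h/\bar N$, for $h=0,\dots,\bar N$. For any parameters with $\rho_k\delta_k\ge\eta^2$, there is an $h$ such that the run on $\mathcal O_{\sigma_h}$, started at zero, has
\[
\res(w_N)\ge P_N(\eta^2/65)^{\bar N}.
\]
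\end{lemma}

\begin{proof}
Let $\varphi(\sigma)$ be the first component of $B_N(\sigma)\cdots B_1(\sigma)(1,0)^T$. It is a polynomial of degree at most $\bar N$. At the imaginary unit $\mathrm i$, the matrix $B_k(\mathrm i)$ maps $(P_{k-1},-\mathrm iU_{k-1})$ to $(P_k,-\mathrm iU_k)$. Hence $\varphi(\mathrm i)=P_N$. Since $|\mathrm i-\sigma_h|\le\sqrt5$, Lagrange interpolation gives
\[
P_N\le\sum_{h=0}^{\bar N}\frac{(\sqrt5\,\bar N)^{\bar N}}{h!\,(\bar N-h)!}\,|\varphi(\sigma_h)|
\le\frac{(2\sqrt5\,\bar N)^{\bar N}}{\bar N!}\max_h|\varphi(\sigma_h)|\le13^{\bar N}\max_h|\varphi(\sigma_h)| .
\]
Each denominator in \eqref{eq:osc} is at most $5/\eta^2$, and $\sigma_h\ge1$. The claim follows.
\end{proof}

\subsection{The Optimal Number of Sub-Problems}

\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer and $0<\eta\le1$. There is an instance of \eqref{S} with $Q=0$, $m+n=4d^2+d+2$, $\|A\|\le2$, proximity constant $d+1$, and a solution of norm at most $d+1$, such that every run started at zero that achieves
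\[
\res(w_N)\le\Big(\frac{\eta}{3d}\Big)^{12d+8}
\]
has length $N>d^2$.
\end{theorem}

\begin{proof}
Let $\gamma=(\eta/(3d))^4$, $\ell=2d+1$ and $\bar N=d^2$. The instance is the direct sum of $\mathcal C_0,\dots,\mathcal C_{d-1}$ and $\mathcal O_{\sigma_0},\dots,\mathcal O_{\sigma_{\bar N}}$. Each block of $A$ is either the $d\times(d+1)$ incidence matrix of a path or a number in $[1,2]$, so $\|A\|\le2$. Incidence matrices are totally unimodular, and $\chi(\cdot)$ of a direct sum is the maximum over its blocks. Lemma \ref{lem:prox} therefore gives the proximity constant $d+1$. The solution described above has squared norm at most $d^2+1+d/8\le(d+1)^2$.

Suppose that the stated accuracy, which equals $\gamma^{3d+2}$, is achieved with $N\le d^2$. The run decomposes into runs on the blocks, all with the same parameters. For $p\le d-1$ we have $\gamma^{3d+2}\le\gamma^{p+\ell+2}$, so Lemma \ref{lem:chain} applies to every chain.

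For $k\ge1$, the numbers $P_k$ and $U_k$ are positive. From \eqref{eq:PU}, $\rho_k\delta_k\ge\eta^2$ and $\eta\le1$, we get
\[
U_k\le\frac{\rho_k}{\eta^2}\Big(\frac{U_{k-1}}{\rho_k}+P_{k-1}\Big)=\frac{\rho_k}{\eta^2}P_k,\qquad
P_k\le\frac{\delta_k}{\eta^2}\Big(\frac{P_{k-1}}{\delta_k}+U_{k-1}\Big)=\frac{\delta_k}{\eta^2}U_k .
\]
Define $\zeta_k$ by $U_k/P_k=\gamma^{-\zeta_k}$. Note that $6N\gamma^{1/2}\le\eta^2$. At the indices given by Lemma \ref{lem:chain} for $\mathcal C_p$, the two inequalities above therefore yield
\[
\zeta_{l_i}\le p-\tfrac12\quad\text{for odd } i,\qquad\zeta_{l_i}\ge p+\tfrac12\quad\text{for even } i .
\]
So the sequence $\zeta_k$ crosses the interval $[p-\frac12,p+\frac12]$ downwards at least $d$ times, namely between $l_{2i}$ and $l_{2i+1}$, for $i=1,\dots,d$. For $p=0,\dots,d-1$, these intervals have unit length and disjoint interiors. Hence
\[
\sum_{k=2}^N(\zeta_{k-1}-\zeta_k)_+\ge d^2 .
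\]
Both $U_k$ and $P_k$ are non-decreasing, so $(\zeta_{k-1}-\zeta_k)_+\log(1/\gamma)\le\log(P_k/P_{k-1})$. Since $P_1=1$, it follows that $P_N\ge\gamma^{-d^2}$. Finally, $\gamma\le\eta^2/81$, and Lemma \ref{lem:osc} gives $\res(w_N)\ge(81/65)^{d^2}>1$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\chi\ge40$, $0<\eta\le2^{-30}\chi^{-2}$ and $\eta^{\chi}\le\eps\le\eta^{40}$. Consider the instances of \eqref{S} with $\|A\|\le2$, proximity constant $\chi$, and a solution within distance $\chi$ of the starting point. In the worst case over these instances, the shortest run that achieves $\res(w_N)\le\eps$ has length of order
\[
\Big(\frac{\log(1/\eps)}{\log(1/\eta)}\Big)^2,
\]
up to absolute constant factors. The schedule \eqref{eq:schedule} attains this bound on all of them.
\end{corollary}

\begin{proof}
We have $\eta\chi\le2^{-15}\sqrt\eta$ and, with $D=\chi$, $L\le\log(2+1/\eps)$. Theorem \ref{thm:outer}, with exact steps, gives the upper bound. For the lower bound, let $d=\lfloor\log\eps/(40\log\eta)\rfloor$. Then $1\le d\le\chi/40$, so $d+1\le\chi$ and $3d\le1/\eta$. Hence $(\eta/(3d))^{12d+8}\ge\eta^{40d}\ge\eps$, and Theorem \ref{thm:lower} applies.
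\end{proof}

\subsection{The Value of $\eta$}

The restriction $\eta=O(1/\chi)$ in \eqref{eq:eta} is also needed, for every constraint matrix.

\begin{theorem}\label{thm:eta}
For every $A\ne0$, there is a linear program \eqref{P} with the following property. Given any $N$ pairs with $\rho_k\delta_k\ge\eta^2$, there is a non-optimal starting point from which the run with $\phi_k=\iota_\cW$ satisfies
\[
\res(w_N)\ge\big(1+(\eta\chi(A))^{-2}\big)^{-N/2}\res(w_0).
\]
In particular, a schedule that halves $\res$ from every starting point has $N\ge(\eta\chi(A))^2$.
\end{theorem}

\begin{proof}
Let $\cJ$ attain $\chi(A)$, and put $\sigma=1/\chi(A)$. Let $x^*$ be the indicator vector of $\cJ$, and set $y^*=0$, $b=Ax^*$ and $c=e-x^*$. Then $w^*$ is a strictly complementary solution. Consider the plane through $w^*$ in which $x_\cJ$ varies along a right singular vector of $A_\cJ$ for $\sigma$, and $y$ along the corresponding left singular vector.

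If $w_0$ lies in this plane and is close enough to $w^*$, strict complementarity persists for $N$ steps. The iterates then stay in the plane, their coordinates obey \eqref{eq:osc}, and $\res(w_k)=\sigma\|w_k-w^*\|$. Each step is a linear map with determinant $(1+\sigma^2/(\rho_k\delta_k))^{-1}\ge(1+\sigma^2/\eta^2)^{-1}$. The norm of a $2\times2$ matrix is at least the square root of its determinant. We choose $w_0-w^*$ along a direction that attains the norm of the product.
\end{proof}

\section{Conclusions}\label{sec:concl}

Regularization alone can keep the Newton systems of a polynomial IPM uniformly well conditioned. The product of the two regularization parameters can be fixed from the matrices of the problem, provided that their ratio oscillates, and sparsifying non-diagonal terms can be added without affecting the complexity. In the range of Corollary \ref{cor:tight}, the best accuracy that $N$ proximal sub-problems can guarantee is $\eta$ raised to a power of order $\sqrt N$.

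The bound that we have shown to be tight is the number of sub-problems; we make no such claim for the factor $\sqrt\nu$ in the number of Newton steps. The lower bound concerns uniform proximal terms centred at the last iterate. Its instances grow with $\log\eps/\log\eta$, and they use bounds on both the primal and the dual variables. Whether it holds for \eqref{P} itself, or for non-uniform proximal terms, remains open. Finally, the constants in \eqref{eq:eta} were chosen to keep the proofs short, and the schedule has not been tested numerically.

\end{document}
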